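# Hedged Prediction of Arbitrary Product-State Sequences from Single Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source emits $T$ unentangled quantum systems whose states are fixed in advance but otherwise arbitrary. A forecaster announces a density matrix before each system arrives, and then receives that single copy. We show that a forecaster with quantum memory can predict almost as well as the best of any $M$ given models. Its expected cumulative relative entropy exceeds that model's by at most a polynomial in $\log M$ and $\log T$, in every finite dimension. For payoffs given by $M$ bounded, noncommuting observables, the expected regret is $\sqrt T$ times such a polynomial. If the memory must be measured every $m$ rounds, the worst-case regrets become $T/m$ and $T/\sqrt m$, up to the same factors. The lower bounds hold once $\log M$ exceeds a constant times $\log^2T$. The protocol is explicit, but we do not claim that it is computationally efficient.

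---

Hedged maximum likelihood estimation (HMLE) [1] was designed to make quantum state estimates safe for gambling and data compression. Its classical model, the "add $\beta$" rule, belongs to a theory that needs no statistical assumptions: a properly hedged forecaster does nearly as well as the best available model on *every individual sequence* [2,3]. HMLE, by contrast, is built for identically prepared systems, and its hedge grows with their dimension. Real sources drift, and the dimension of a many-qubit system is enormous.

This paper gives a quantum counterpart of the individual-sequence guarantee. There are $T$ rounds and $M$ models, or *experts*. In round $t$ the experts publish proposals, and the forecaster announces a classical forecast. The forecaster then receives **one** system in an unknown state $\rho_t$, which it may store and measure jointly with other systems. We make three assumptions:

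1. The states and proposals are fixed before play begins, and the joint state is $\rho_1\otimes\cdots\otimes\rho_T$.
2. The systems are finite-dimensional, and $M,T\ge2$ are known.
3. Performance is averaged over the forecaster's random choices and measurement outcomes.

In the *logarithmic game*, expert $j$ proposes a state $\sigma_{j,t}$ and the forecast is a state $\hat\rho_t$. The regret is
$$R_{\log}=\mathbb E\sum_tD(\rho_t\|\hat\rho_t)-\min_j\sum_tD(\rho_t\|\sigma_{j,t}),$$
where $D(\rho\|\sigma)=\mathrm{Tr}\,\rho(\log\rho-\log\sigma)$ and the minimum is assumed finite. In the *linear game*, expert $j$ proposes a payoff observable $0\le O_{j,t}\le1$ and the forecast is a probability vector $w_t$. The regret is
$$R_{\rm lin}=\max_j\sum_t\mathrm{Tr}\,\rho_tO_{j,t}-\mathbb E\sum_{t,j}w_{t,j}\mathrm{Tr}\,\rho_tO_{j,t}.$$
These scores describe how a forecast would perform on another system prepared in $\rho_t$. They are never shown to the forecaster.

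We prove that $R_{\log}$ and $R_{\rm lin}/\sqrt T$ can be kept polynomial in $\log M$ and $\log T$, independently of the dimension. The rule is as follows. **Deal the incoming systems at random among a stack of "scouts." Each scout watches for an expert who is pulling ahead of the forecast made below it, commits to at most one such expert, and then hedges that forecast toward its choice.** We also determine, up to logarithms, what is lost when quantum memory is short-lived and the experts are numerous.

Logarithms are natural unless marked. The letter $C$ denotes absolute constants, and $\langle\cdot\rangle$ is expectation in $\bigotimes_t\rho_t$.

**Background:** Suppose the proposals in each round commute. Then one measurement scores every expert. Bayesian mixing gives $R_{\log}\le\log M$, and exponential weighting gives $R_{\rm lin}=O(\sqrt{T\log M})$ [2]. Without commutativity we can still score one expert per round. That is a bandit problem [4,5], and its regret is polynomial in $M$.

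Tomography trades the dependence on $M$ for a dependence on the dimension $d$. After $N$ samples, the stationarity condition of HMLE forces every eigenvalue to be at least $\beta/(N+d\beta)$. So the estimate is nearly maximally mixed while $N\ll\beta d$. Later work on relative entropy risk [6–8] treats identically prepared systems, either qubits or with dimension-dependent bounds. Tomography of the time average of a drifting source also depends on $d$ [9]. Matrix versions of "add $\beta$" do have individual-sequence guarantees [10], but they are given a classical description of each state. The online learner of Ref. [11] also receives classical feedback.

The closest results come from shadow tomography. Bădescu and O'Donnell [12] search for an observable with large expectation value by a sequence of gentle tests. Fanizza, Quek and Rosati [13] extended that search to a batch of nonidentical product states. Given $n$ copies of one state, Chen, O'Donnell, Pelecanos and Wright select an observable within $\sqrt{\log M/2n}$ of the best, in expectation [14, Thm. A.2]. Jeronimo, Huang and Liu estimate all $M$ expectation values with $O(\log^2M/\epsilon^2)$ copies, in any dimension [15].

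These results describe systems already in hand, or further copies of the same state. In our games the past need not resemble the future. Even a scoreboard showing every expert's running total to within $\Delta$ does not immediately suffice. Feeding it to exponential weights gives the bound $O(\sqrt{T\Delta\log M})$, which is of order $T^{3/4}$ at shot-noise accuracy. To our knowledge, dimension-free guarantees at nearly the classical rates were not known for either game.

We borrow several classical ideas. Awerbuch, Azar, Fiat and Leighton [16] showed that a single randomized commitment can capture about a $1/\log M$ fraction of the winner's earnings. Our staking rule is the product update of Ref. [17], applied to interval specialists [18]. Stacking weak learners is online boosting [19].

**Sequential hedging:** Exponential weighting consults the whole record in every round, and in the quantum case each consultation disturbs that record. A scout needs to extract only *one* expert's name from its record. It does so with the following alarm, which plays the role of the gentle search in Ref. [12].

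**Lemma 1.** *Let $W_{j,t}\ge0$ act on the first $t$ systems and be known at the end of round $t$. Put $Y_t=1+\sum_{s\le t}\sum_jW_{j,s}$. There is a sequential measurement that rings at most once, reports a label when it rings, and has the following property. Whenever $a>0$ and*
$$\langle Y_t\rangle\le4,\qquad\langle(W_{j,t}-a)^2\rangle\le a^2/16,\tag{1}$$
*it rings at the end of round $t$ with label $j$ with probability at least $a/80$.*

*Proof.* Let $Y(u)=(1-u)Y_{t-1}+uY_t$, and define
$$E_{j,t}=\int_0^1Y(u)^{-1}W_{j,t}\,Y(u)^{-1}\,du\ \ge0.$$
Differentiating $Y(u)^{-1}$ shows that $\sum_jE_{j,t}=Y_{t-1}^{-1}-Y_t^{-1}$. Hence
$$Y_t^{-1/2}Y_{t-1}^{1/2}\ \ (\text{silence}),\qquad E_{j,t}^{1/2}Y_{t-1}^{1/2}\ \ (\text{ring with label }j)$$
are the Kraus operators of a measurement on the first $t$ systems. Apply it in each round until the first ring. The silent operators telescope and $Y_0=1$, so the probability of ringing at $(j,t)$ is $\langle E_{j,t}\rangle$.

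Let $\psi$ purify the source. Write $W=W_{j,t}$, $\phi=Y(u)^{-1}\psi$ and $r=\langle Y(u)^{-1}\rangle$. Jensen's inequality gives $r\ge1/4$, and $Y(u)\ge1$ gives $\|\phi\|^2\le r$. By Eq. (1),
$$|\langle\phi|W|\psi\rangle|\ge ar-\tfrac a4\sqrt r\ge\tfrac a8,\qquad\langle W\rangle\le\tfrac{5a}4.$$
The Cauchy–Schwarz inequality now gives $\langle\phi|W|\phi\rangle\ge a/80$. Integrate over $u$. ∎

Competing labels enter Eq. (1) only through one expectation value, and they need not commute with $W_{j,t}$. The alarm may well report a useless expert. A scout tolerates this by controlling its stake afterward.

**Lemma 2.** *Fix $0<\eta\le1/2$. Let $G_{j,t}$ be Hermitian operators on system $t$ with $\|G_{j,t}\|\le1$, fixed in advance and disclosed when that system arrives. Put $g_{j,t}=\langle G_{j,t}\rangle$ and $v_{j,t}=\langle G_{j,t}^2\rangle$. A scout can choose an expert $j_t$ and a stake $x_t\in[0,1]$, using only rounds before $t$, so that for every $j$*
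$$\mathbb E\sum_tx_t\,g_{j_t,t}\ \ge\ \frac1\Lambda\Big[\sum_t(g_{j,t}-\eta v_{j,t})-\frac\Gamma\eta\Big].\tag{2}$$
*Here $1\le\Lambda\le C\log M\log T$ and $1\le\Gamma\le C(\log M\log T)^2$ depend only on $M$ and $T$. The scout does not touch system $t$ if $G_{j,t}=0$ for every $j$.*

The proof is in Appendix A. Its main task is to make the alarm ring, with constant probability, for an expert whose winning streak is not yet over.

For the logarithmic game we must also pay for the variance term in Eq. (2). The curvature of the matrix logarithm does this, even when the states do not commute. Appendix B proves the required inequality.

**Lemma 3.** *Let $\mu,\sigma>0$ and $\sigma\le\kappa\mu$, with $\kappa>1$. Put*
$$Q=\log\tfrac{\mu+\sigma}2-\log\mu,\qquad\Delta=Q-\tfrac12(\log\sigma-\log\mu).$$
*Then $Q^2\le8(\log\kappa)\,\Delta+1/\kappa$.*

**Performance:** We can now state the main result.

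**Theorem 1.** *Under assumptions 1–3, there are forecasters with quantum memory whose regrets satisfy*
$$R_{\rm lin}\le C\sqrt T\,(\log M)^{3/2}(\log T)^2,\tag{3}$$
$$R_{\log}\le C(\log M)^3(\log T)^4\log(MT)\tag{4}$$
*for every sequence $\rho_1,\dots,\rho_T$. The constant does not depend on the dimension or on the proposals. In the logarithmic game, each forecast is a mixture of the proposed states.*

*Proof.* We treat the games together. Let $e_j$ be the vertices of the probability simplex, and suppose that playing $w$ in round $t$ earns $\mathrm{Tr}\,\rho_tF_t(w)$, where $F_t$ is operator concave. For a constant $b>0$, define
$$G_{j,t}(w)=\frac1b\Big[F_t\big(\tfrac{w+e_j}2\big)-F_t(w)\Big].$$
Suppose that for some $\eta\in(0,\frac12]$ and $\epsilon\ge0$, every $G=G_{j,t}(w)$ satisfies
$$\|G\|\le1,\qquad 2b\,(G-\eta G^2)\ge F_t(e_j)-F_t(w)-\epsilon.\tag{5}$$

*The stack.* Use $K=\lceil2\Lambda\log T\rceil$ scouts. Let $w_t^{(0)}$ be uniform. If scout $i$ chooses $(j_t,x_t)$, put
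$$w_t^{(i)}=\big(1-\tfrac{x_t}2\big)w_t^{(i-1)}+\tfrac{x_t}2\,e_{j_t}.$$
Announce $w_t^{(K)}$. Then draw $i_t$ uniformly from $\{1,\dots,K\}$ and give the new system to scout $i_t$. Scout $i$ runs the strategy of Lemma 2 on the operators $\mathbf 1[i_t=i]\,G_{j,t}(w_t^{(i-1)})$, so it acts only on its own systems.

Fix an expert $J$, and let
$$r_i=\mathbb E\sum_t\mathrm{Tr}\,\rho_t\big[F_t(e_J)-F_t(w_t^{(i)})\big].$$
Consider scout $i$, and write $g_{j,t}$ and $v_{j,t}$ for the first two moments of $G_{j,t}(w_t^{(i-1)})$ in $\rho_t$. Concavity gives
$$r_{i-1}-r_i\ge b\,\mathbb E\sum_tx_tg_{j_t,t}.\tag{6}$$

Condition on the whole sequence $(i_t)$ and on the complete records of scouts $1,\dots,i-1$. Those scouts neither touch the systems of scout $i$ nor use its outputs. So, under this conditioning, scout $i$ faces fixed operators and undisturbed product states, and Lemma 2 applies. Averaging over the conditioning gives
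$$\mathbb E\sum_t\mathbf 1[i_t=i]\,x_tg_{j_t,t}\ge\frac1\Lambda\Big[\mathbb E\sum_t\mathbf 1[i_t=i]\,(g_{J,t}-\eta v_{J,t})-\frac\Gamma\eta\Big].$$
The quantities $x_t$, $j_t$ and $w_t^{(i-1)}$ are determined before $i_t$ is drawn. Each indicator can therefore be replaced by $1/K$. With Eqs. (5) and (6), this yields
$$r_{i-1}-r_i\ge\frac{r_{i-1}-r_*}{2\Lambda},\qquad r_*=\epsilon T+\frac{2bK\Gamma}\eta.$$
Equation (5) also gives $r_0-r_*\le2bT$. Since $(1-\frac1{2\Lambda})^K\le1/T$,
$$r_K\le\epsilon T+2bK\Gamma/\eta+2b.\tag{7}$$
Note that $K\Gamma\le C(\log M)^3(\log T)^4$.

*The linear game.* Take $F_t(w)=\sum_jw_jO_{j,t}$ and $b=1$. Then $\|G\|\le1/2$, so Eq. (5) holds with $\epsilon=\eta/2$. If $K\Gamma\le T/4$, choosing $\eta=\sqrt{K\Gamma/T}$ in Eq. (7) proves Eq. (3). Otherwise Eq. (3) follows from $R_{\rm lin}\le T$.

*The logarithmic game.* Let $\bar\sigma_t=M^{-1}\sum_j\sigma_{j,t}$. We may work on its support, which contains that of $\rho_t$ because some expert has finite loss. Put
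$$\sigma'_{j,t}=\big(1-\tfrac1T\big)\sigma_{j,t}+\tfrac1T\bar\sigma_t,\qquad F_t(w)=\log\sum_jw_j\sigma'_{j,t}.$$
By operator monotonicity of the logarithm, replacing $\sigma$ by $\sigma'$ raises any expert's total loss by at most $-T\log(1-1/T)\le2$.

Every mixture $\mu$ of the $\sigma'_{j,t}$ satisfies $\mu\ge\bar\sigma_t/T$, while $\sigma'_{j,t}\le M\bar\sigma_t$. So Lemma 3 applies with $\kappa=MT$. Take $b=\log\kappa$, so that $Q=bG$. Monotonicity gives $-\log2\le Q\le b$, and hence $\|G\|\le1$. With $\eta=1/8$,
$$2b(G-\eta G^2)=F_t(e_j)-F_t(w)+2\Delta-\frac{Q^2}{4b}\ \ge\ F_t(e_j)-F_t(w)-\frac1{4b\kappa}.$$
Thus Eq. (5) holds with $\epsilon=1/T$, and Eq. (7) proves Eq. (4). ∎

For example, let the experts be all $n$-qubit states that can be prepared with $s$ gates from a fixed finite set, discarding ancillas. Then $\log M=O(s\log(n+s))$. The forecaster's *total* excess loss over the best such circuit is polynomial in $s$, $\log n$ and $\log T$, even if the source drifts and no circuit describes it well.

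**Discussion:** The scouts store systems for a long time, whereas ordinary tomography measures each system on arrival. The storage is necessary. Say that a forecaster has *coherence time* $m$ if only classical data survive the ends of rounds $m,2m,3m,\dots$. Within each block it may do anything quantum mechanics allows, and it may adapt to all earlier outcomes.

**Theorem 2.** *Let $1\le m\le T$.*

*(a) Under assumptions 1–3, there are forecasters with coherence time $m$ such that*
$$R_{\rm lin}\le C\frac T{\sqrt m}(\log M)^{3/2}(\log T)^2,\qquad R_{\log}\le C\frac Tm(\log M)^3(\log T)^4\log(MT).$$

*(b) There is an absolute constant $C_0$ such that, if $\log M\ge C_0\log^2T$, each game has $M$ time-independent experts, in some finite dimension, with the following property. Every forecaster with coherence time $m$ suffers*
$$R_{\rm lin}\ge\frac T{8\sqrt m},\qquad\text{respectively}\qquad R_{\log}\ge\frac T{50\,m},$$
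*on some identically prepared source.*

For part (a), restart the forecaster of Theorem 1 in each of the at most $2T/m$ blocks. In a block of length one, play the uniform mixture. Part (b) is proved in Appendix C. It follows the pattern of known lower bounds for learning with limited quantum memory [20,21].

The case $m=1$ includes every method that measures systems individually and then processes the data classically. Against these experts such methods have regret linear in $T$, whatever hedging function or prior they use. With quantum memory and $\log M=\Theta(\log^2T)$, the logarithmic regret falls to a power of $\log T$.

Even perfect memory cannot restore the classical bound $R_{\log}\le\log M$. The cause is the logarithmic cost of misjudging an eigenvector, identified for qubits in Ref. [7].

**Proposition.** *For all $M,T\ge2$ there are $M$ pure-state experts against which every forecaster has $R_{\log}\ge\frac1{20}\lfloor\log_2M\rfloor\log(4T)$ on some identically prepared source.*

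This is also proved in Appendix C.

**Conclusions:** One copy per round is enough to compete with exponentially many noncommuting models of an arbitrary product source. The rates are the classical ones up to powers of $\log M$ and $\log T$. For large model classes, achieving them requires a coherence time within such a factor of the duration of the game.

Three limitations remain. We have not determined the optimal powers of the logarithms. The alarm is a collective measurement for which we give no efficient circuit. Finally, the proof uses assumption 1. It extends by averaging to classical mixtures of product sequences, but it does not cover sources that are entangled across rounds or that react to the forecasts.

## Appendix A

Here we prove Lemma 2. The scout stakes nothing until its alarm rings, and afterward follows the reported expert. Define
$$p=\log_2(2T)\ge2,\qquad A=p\log(32M),\qquad\Gamma_0=10^6A^2,$$
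$$\Lambda=10240\,p\log_2(32M),\qquad\Gamma=\Gamma_0+4\Lambda\log T.$$

*Following one expert.* Suppose the alarm has reported $j$. In each later round, measure $G_{j,t}$ and call the outcome $y_t$. Put $\theta=\eta/2$. There are at most $T^2$ intervals $I$ of later rounds, including the empty interval. At the start of round $t$, give $I$ the weight $\prod_{s\in I,\,s<t}(1+\theta y_s)$. Let $x_t$ be the fraction of the total weight carried by intervals containing $t$.

Round $t$ multiplies the total weight by $1+\theta x_ty_t\le e^{\theta x_ty_t}$. Hence, for every $I$,
$$\theta\sum_tx_ty_t\ge\sum_{t\in I}\log(1+\theta y_t)-2\log T.$$
The later systems are independent of the alarm's outcome. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we find that, conditional on the ring,
$$\mathbb E\sum_tx_tg_{j,t}\ge\max_I\sum_{t\in I}\big(g_{j,t}-\tfrac\eta2v_{j,t}\big)-\frac{4\log T}\eta.\tag{A1}$$
In particular, the scout's expected gain is always at least $-4\log T/\eta$.

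*Setting the alarm.* Before play, draw an integer $k\ge0$ with probability $2^{-k-1}$. Independently draw $L$ uniformly from the powers of two in $[1,T]$, of which there are at most $p$. Put
$$\eta_k=\tfrac\eta2(1+2^{-k}),\qquad\lambda=A/L,\qquad H_{j,t}=G_{j,t}-\eta_kG_{j,t}^2.$$
Note that $\|H_{j,t}\|\le3/2$ and $\langle H_{j,t}^2\rangle\le3v_{j,t}$. Define the operators
$$\hat U_{j,t}=\sum_{s=1}^tH_{j,s},\qquad\hat Z_{j,t}=T+\sum_{s=1}^te^{\lambda\hat U_{j,s}},\qquad W_{j,t}=\frac{\hat Z_{j,t}^{1/p}-\hat Z_{j,t-1}^{1/p}}{64M}.$$
For fixed $j$ these all commute, and the $H_{j,s}$ behave as independent random variables. In particular $W_{j,t}\ge0$. Run the alarm of Lemma 1 with these operators. Neither stage touches a system on which every $G_{j,t}$ vanishes.

We compare these operators with the numbers
$$U_{j,t}=\langle\hat U_{j,t}\rangle,\qquad Z_{j,t}=T+\sum_{s=1}^te^{\lambda U_{j,s}},\qquad n_{j,t}=Z_{j,t}^{1/p},\qquad a_{j,t}=\frac{n_{j,t}-n_{j,t-1}}{64M}.$$
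Also put $V_{j,t}=\sum_{s\le t}v_{j,s}$. The power $1/p$ makes $n_{j,t}$ a smoothed running maximum, so an expert who merely holds a lead contributes little to the alarm.

*A favorable draw.* Let $X=\max_j\sum_t(g_{j,t}-\eta v_{j,t})$. If $X<\Gamma_0/\eta$, then Eq. (2) already follows from Eq. (A1) and the definition of $\Gamma$. So assume $X\ge\Gamma_0/\eta$. Let
$$X_k=\max_{j,t}\sum_{s\le t}(g_{j,s}-\eta_kv_{j,s}),$$
so that $X\le X_k\le T$. Fix a $k$ that maximizes $2^{-k}X_k$, and the power of two with $L\le X_k<2L$. We analyze the case in which this pair is drawn. By the choice of $k$,
$$2^kX\le X_k<2L,\qquad X_{k+1}\le2X_k<4L.\tag{A2}$$
In particular $L\ge\Gamma_0$, so $\lambda\le10^{-6}$.

Since $\eta_k-\eta_{k+1}=\eta2^{-k-2}$, we have $U_{j,t}+\eta2^{-k-2}V_{j,t}\le X_{k+1}$. Together with Eq. (A2) and $\eta X\ge\Gamma_0$, this gives
$$V_{j,t}\le\frac{8L}{\Gamma_0}\,(4L-U_{j,t})\qquad\text{for all }j,t.\tag{A3}$$

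*Good rings.* Initially $n_{j,0}=T^{1/p}\le2$. Since $Z_{j,t-1}\ge e^{\lambda U_{j,t-1}}$, we have $Z_{j,t}\le4Z_{j,t-1}$, and so $n_{j,t}\le2n_{j,t-1}$. Some $U_{j,t}$ is at least $L$, and for that pair $n_{j,t}\ge32M$. Let $\tau\ge1$ be the first time at which $\sum_jn_{j,\tau}\ge32M$. Then
$$32M\le\sum_jn_{j,\tau}\le64M.$$

Call $(j,t)$ *good* if $1\le t\le\tau$ and $n_{j,t}\le n_{j,\tau}/4$. For each $j$ the good times form a possibly empty initial segment $\{1,\dots,t_j\}$, with $t_j<\tau$. Because $n_{j,t_j+1}>n_{j,\tau}/4$, we have $n_{j,t_j}>n_{j,\tau}/8$. Therefore
$$\sum_{\rm good}a_{j,t}\ge\frac1{64M}\sum_j\Big(\frac{n_{j,\tau}}8-2\Big)\ge\frac1{32}.\tag{A4}$$

If $(j,t)$ is good, then $Z_{j,\tau}-Z_{j,t}\ge(4^p-1)Z_{j,t}\ge T2^pZ_{j,t}$. So some $s\in(t,\tau]$ has $e^{\lambda U_{j,s}}\ge2^pZ_{j,t}$. Since $Z_{j,t}\ge\max(1,e^{\lambda U_{j,t}})$, it follows that $U_{j,s}\ge0$ and
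$$U_{j,s}-U_{j,t}\ge\frac{p\log2}\lambda=\frac L{\log_2(32M)}.\tag{A5}$$
Thus a good ring is followed by a profitable interval. Applying Eq. (A3) at time $s$ also gives
$$\lambda^2V_{j,t}\le\lambda^2V_{j,s}\le32A^2/\Gamma_0=32\times10^{-6}.\tag{A6}$$
It remains to verify Eq. (1) for every good pair, with $a=a_{j,t}$.

*The first condition.* Use independence, the bound $e^u\le1+u+u^2$ for $|u|\le1$, and Eq. (A3). For all $j$ and $s$,
$$\log\langle e^{\lambda\hat U_{j,s}}\rangle\le\lambda U_{j,s}+3\lambda^2V_{j,s}\le\Big(1-\frac{24A}{\Gamma_0}\Big)\lambda U_{j,s}+\frac{96A^2}{\Gamma_0}.$$
Hence $\langle e^{\lambda\hat U_{j,s}}\rangle\le2(1+e^{\lambda U_{j,s}})$, and so $\langle\hat Z_{j,\tau}\rangle\le3Z_{j,\tau}$. Jensen's inequality gives $\langle\hat Z_{j,\tau}^{1/p}\rangle\le2n_{j,\tau}$. For $t\le\tau$ we conclude that
$$\langle Y_t\rangle\le1+\frac1{64M}\sum_j2n_{j,\tau}\le3.$$

*The second condition.* Fix a good pair $(j,t)$. The process $N_s=\hat U_{j,s}-U_{j,s}$ is a martingale with independent increments bounded by 3, and $N_t$ has variance at most $3V_{j,t}$. We have
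$$64M\,W_{j,t}=\frac1p\,e^{\lambda\hat U_{j,t}}\int_0^1\big(\hat Z_{j,t-1}+u\,e^{\lambda\hat U_{j,t}}\big)^{1/p-1}du,$$
and the same formula without hats gives $64Ma_{j,t}$. Removing the hats changes the exponential and the integral each by a factor of at most $\exp(\lambda\max_{s\le t}|N_s|)$. Therefore
$$|W_{j,t}/a_{j,t}-1|\le\max_{s\le t}\varphi(N_s),\qquad\varphi(x)=e^{2\lambda|x|}-1.$$
The function $\varphi$ is convex and nonnegative, and $\varphi(x)^2\le e^{4\lambda x}+e^{-4\lambda x}-2$. As above, $\langle e^{\pm4\lambda N_t}\rangle\le e^{48\lambda^2V_{j,t}}$. Doob's $L^2$ maximal inequality and Eq. (A6) give
$$\big\langle(W_{j,t}/a_{j,t}-1)^2\big\rangle\le4\langle\varphi(N_t)^2\rangle\le8\big(e^{48\lambda^2V_{j,t}}-1\big)<\frac1{16}.$$

*The total gain.* The favorable pair $(k,L)$ is drawn with probability at least $2^{-k-1}/p$. By Lemma 1 and Eq. (A4), the ring is then good with probability at least $1/2560$. We have $\eta/2\le\eta_k$, and Eq. (A2) gives $L>2^{k-1}X$. So Eqs. (A1) and (A5) yield
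$$\mathbb E\sum_tx_tg_{j_t,t}\ge\frac{2^{-k-1}}p\cdot\frac1{2560}\cdot\frac{2^{k-1}X}{\log_2(32M)}-\frac{4\log T}\eta=\frac X\Lambda-\frac{4\log T}\eta.$$
This implies Eq. (2). ∎

## Appendix B

Here we prove Lemma 3. Let $\nu=(\mu+\sigma)/2$ and $E=\nu-\mu$. For $s>0$ write $\mu_s=\mu+s$, and likewise $\nu_s$ and $\sigma_s$. Put
$$q_s=\mu_s^{-1}-\nu_s^{-1}=\mu_s^{-1}E\nu_s^{-1}=\nu_s^{-1}E\mu_s^{-1}.$$
The integral representation of the logarithm gives
$$Q=\int_0^\infty q_s\,ds,\qquad2\Delta=\int_0^\infty(\mu_s^{-1}+\sigma_s^{-1}-2\nu_s^{-1})\,ds.$$
Applying the resolvent identity twice shows that the last integrand equals $\nu_s^{-1}E(\mu_s^{-1}+\sigma_s^{-1})E\nu_s^{-1}$. Dropping the term with $\sigma_s^{-1}$ gives
$$2\Delta\ge\int_0^\infty q_s\mu_sq_s\,ds.\tag{B1}$$

Let $P_s$ project onto the eigenvectors of $\mu$ whose eigenvalues $x$ satisfy $s\le(\kappa^2-1)x$. Split $Q=Q_1+Q_2$, with $Q_1=\int P_sq_s\,ds$. Integration in the relevant eigenbases gives
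$$\int P_s\mu_s^{-1}ds=2\log\kappa,\qquad\int(1-P_s)\mu\mu_s^{-2}ds=\kappa^{-2},\qquad\int\nu\nu_s^{-2}ds=1.$$
For unit vectors $u$ and $v$, the Cauchy–Schwarz inequality and Eq. (B1) give
$$|\langle u|Q_1|v\rangle|^2\le\int\langle u|P_s\mu_s^{-1}|u\rangle\,ds\int\langle v|q_s\mu_sq_s|v\rangle\,ds\le4\log\kappa\,\langle v|\Delta|v\rangle.$$

For $Q_2$, write $q_s=(\mu_s^{-1}\mu^{1/2})\,B\,(\nu^{1/2}\nu_s^{-1})$ with $B=\mu^{-1/2}E\nu^{-1/2}$. Cauchy–Schwarz and the other two integrals give $\|Q_2\|\le\|B\|/\kappa$. Now $B^\dagger B=y+y^{-1}-2$, where $y=\nu^{1/2}\mu^{-1}\nu^{1/2}$ has its spectrum in $[\frac12,\frac{1+\kappa}2]$. So $\|B\|^2\le\kappa/2$. Finally,
$$\|Qv\|^2\le2\|Q_1v\|^2+2\|Q_2v\|^2\le8\log\kappa\,\langle v|\Delta|v\rangle+1/\kappa.\qquad∎$$

## Appendix C

Here we prove the two lower bounds.

*The experts for Theorem 2(b).* Let $k=\lceil\log_2(8T)\rceil$ and $\zeta=(8T^{k+1})^{-2}$. We first find traceless Hermitian unitaries $S_1,\dots,S_M$ with
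$$\big\|\mathbb E_j\,S_j^{\otimes n}\big\|\le\zeta\qquad(1\le n\le2k),\tag{C1}$$
where $\mathbb E_j$ is the uniform average over $j$.

Let $d$ be the least even integer with $2k/(d-1)\le\zeta/2$. Pair up the basis vectors of $\mathbb C^d$ uniformly at random. Let $S$ be the sum over pairs $\{a,b\}$ of $z|a\rangle\langle b|+\bar z|b\rangle\langle a|$, with independent uniform phases $z$.

Averaging $S^{\otimes n}|a_1\dots a_n\rangle$ over the phases gives zero unless the partner of $a_1$ is among $a_2,\dots,a_n$. That event has probability at most $n/(d-1)$. So every column of the Hermitian matrix $\mathbb E\,S^{\otimes n}$ has $\ell_1$ norm at most $\zeta/2$, and this also bounds its operator norm.

Draw $S_1,\dots,S_M$ independently from this distribution. The matrix Hoeffding inequality [22] states that the average of $M$ independent, centered Hermitian $N\times N$ matrices of norm at most 2 has norm exceeding $u$ with probability at most $2Ne^{-Mu^2/32}$. So Eq. (C1) fails with probability at most $4kd^{2k}e^{-M\zeta^2/128}$. This is less than 1 when $\log M\ge C_0\log^2T$.

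Put $\epsilon=1/(2\sqrt m)$. The experts are $\sigma_j=(1+\epsilon S_j)/d$ in the logarithmic game and $O_j=(1+S_j)/2$ in the linear game. The source emits copies of $\sigma_j$, for a uniformly random $j$.

*The forecaster learns almost nothing.* For $I\subseteq\{1,\dots,m\}$, let $S_j^I$ apply $S_j$ to the copies in $I$. Expand
$$d^m\sigma_j^{\otimes m}=1+B_j+B_j',\qquad B_j=\sum_{1\le|I|\le k}\epsilon^{|I|}S_j^I,\qquad B_j'=\sum_{|I|>k}\epsilon^{|I|}S_j^I.$$
The $S_j^I$ are orthonormal under the normalized trace, so
$$d^{-m}\|B'_j\|_1\le\Big(\sum_{r>k}(m\epsilon^2)^r\Big)^{1/2}\le2^{-k}.$$
For any state $\omega$ and $1\le|I|\le k$, Eq. (C1) gives
$$\mathbb E_j(\mathrm{Tr}\,\omega S_j^I)^2=\mathrm{Tr}\big[\omega^{\otimes2}\,\mathbb E_jS_j^I\otimes S_j^I\big]\le\zeta.$$
Hence $\mathbb E_j|\mathrm{Tr}\,\omega B_j|\le\sqrt\zeta\sum_{r=1}^k(m\epsilon)^r\le T^k\sqrt\zeta$.

Apply this to the normalized effects of any measurement on one block. Its outcome distributions under $\sigma_j$ and under the maximally mixed state have $\ell_1$ distance at most $2^{-k}+T^k\sqrt\zeta\le1/(4T)$, on average over $j$.

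The forecasts made in a block, together with the data retained from it, are the outcome of one such measurement, chosen according to the earlier record. Replace the blocks by maximally mixed systems one at a time, starting with the first. At each replacement the earlier record is independent of $j$, and later processing cannot increase the distance. So the complete records under the two sources have average $\ell_1$ distance at most $1/4$. Under the maximally mixed source, the record is independent of $j$.

*The regrets.* In the linear game, round $t$ contributes $\frac\epsilon2(1-f)$ to the regret against expert $j$, where
$$f=d^{-1}\,\mathrm{Tr}\Big[S_j\sum_iw_{t,i}S_i\Big]\in[-1,1].$$
If $w_t$ is independent of $j$, then $\mathbb Ef\le\zeta$ by Eq. (C1). Under the actual source, therefore, $\mathbb Ef\le\zeta+1/4\le1/2$. The average regret is at least $\epsilon T/4=T/(8\sqrt m)$.

In the logarithmic game, put $f=\mathrm{Tr}\,\hat\rho_tS_j$. Pinsker's inequality gives $D(\sigma_j\|\hat\rho_t)\ge(\epsilon-f)^2/2$. If $\hat\rho_t$ is independent of $j$, then $\mathbb Ef^2\le\zeta$, so $\Pr(f>\epsilon/2)\le16m\zeta\le1/8$. Under the actual source this probability is at most $1/4$. Expert $j$ has zero loss, so the average regret is at least $3\epsilon^2T/32\ge T/(50m)$.

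In each game, some $j$ attains at least the average. ∎

*Proof of the Proposition.* Let $n=\lfloor\log_2M\rfloor$, $s=1/(4T)$ and $|\psi_\pm\rangle=\sqrt{1-s}\,|0\rangle\pm\sqrt s\,|1\rangle$. The experts are the products $\psi_x=\bigotimes_i\psi_{x_i}$ for $x\in\{\pm\}^n$, with duplicates if necessary. The source emits copies of $\psi_x$, for a uniformly random $x$.

Fix a round. Let $A_1\cdots A_n$ be the arriving qubits and $Y$ the forecast. The posterior mean minimizes expected relative entropy, so the expected loss is at least the conditional entropy
$$H(A_1\cdots A_n|Y)=\sum_iH(A_i|A_1\cdots A_{i-1}Y)\ge\sum_iH(A_i|x_{-i}Y).$$
The inequality is data processing, since the other qubits can be prepared from the other signs $x_{-i}$.

Given $x_{-i}$, the forecast comes from a measurement on one of two pure states whose overlap is at least $(1-2s)^T\ge1/2$. Let $\pi$ be the posterior probability that $x_i=+$. Measurement cannot decrease fidelity, so $\mathbb E\sqrt{\pi(1-\pi)}\ge1/4$, and hence $\mathbb E\,\pi(1-\pi)\ge1/16$.

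The posterior state of $A_i$ has determinant $\delta=4\pi(1-\pi)s(1-s)$. Its smaller eigenvalue lies in $[\delta,s]$, so its entropy is at least $\delta\log(1/s)$. Summing over qubits and rounds gives average regret at least
$$\tfrac14nT\,s(1-s)\log(1/s)\ge\tfrac n{20}\log(4T).\qquad∎$$
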